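# Calibration without labels against adversarial alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster who observes outcomes can be calibrated against an adversary. In multiple testing the outcomes are never observed. We show that a known null distribution can take their place. Suppose that $m$ test statistics arrive in sequence and that each null statistic has a known law given the past. An adaptive adversary chooses which hypotheses are null and the values of all other statistics. We construct randomized error probabilities that use no labels. With high probability, their sum bounds the number of true nulls in every group defined by a score interval, a time window and a region from a class of VC dimension $d$, with error $O(\sqrt{d\log m})$ on the square-root scale. The reverse bound holds up to an explicit identifiability term, which vanishes if non-nulls avoid a known set of positive null probability. With a common null and $s$ non-nulls, the total Brier regret against the best predictor with sublevel sets in the class, fitted to the hidden labels, is $\widetilde O(d^{2/3}s^{1/3}+d+s^2/m)$. This is optimal in the worst case, up to logarithms, for $d\le s\le m/4$. Finally, for convex dominated families of alternatives that overlap the null, adversarial calibration is possible exactly when i.i.d. calibration is: the null proportion must be uniformly estimable, and the class must have sublinear entropy under the null.

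## 1 Introduction

A probability can be justified by a model or by a track record. The local false discovery rate (lfdr) of Efron et al. (2001) has the first kind of justification, as a posterior probability in the two-groups model. Calibrated forecasting offers the second. Foster and Vohra (1998) showed that a randomized forecaster can make its probabilities match observed frequencies on any sequence of outcomes. It needs no model, because it sees its past errors and corrects them.

Wadekar and Soloff (2026) proposed calibration as a goal for multiple testing. Here the outcome $Y_t\in\{0,1\}$ indicates that the $t$th null hypothesis is true, and it is never revealed. They showed that the uniformity of null $p$-values can supervise an isotonic calibrator. Their guarantees concern a fresh draw from a two-groups model, and they left multivariate statistics open. Their analogy with forecasting raises a basic question: *does the Foster–Vohra theorem survive when the forecaster can never learn whether it was right?*

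We show that it does. Our only distributional assumption is that each null statistic follows its known null law given the past. We assign a score $S_t\in[0,1]$ to each hypothesis as it arrives. For a group $G$ of hypotheses, let $V=\sum_{t\in G}Y_t$ be the number of true nulls and $\widehat V=\sum_{t\in G}S_t$ the number forecast. With high probability,
$$
\sqrt{V}\le \sqrt{\widehat V}+O\big(\sqrt{d\log m}\big),\qquad \sqrt{\widehat V}\le\sqrt{V+\Delta}+O\big(\sqrt{d\log m}\big), \tag{1}
$$
simultaneously over all groups defined by a score interval, a time window and a region from a class of VC dimension $d$. The term $\Delta$ accounts for non-nulls that pass for nulls, and it can only make the scores conservative.

The appearance of the VC dimension is unusual for an adversarial result. When both classes are adversarial, even thresholds on the line cannot be learned sequentially from labels (Littlestone, 1988). The known null removes this obstruction as well.

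**Our contributions.**

1. We prove a **label-free Foster–Vohra theorem** (Theorem 1). It holds in finite samples, on any sample space, for the hypotheses actually scored. It covers multivariate statistics, covariates, discrete tests and knockoff statistics.
2. We show that the same scores have **nearly minimax regret** against predictors fitted to the hidden labels (Theorems 2 and 3). The bound adapts to the unknown number of non-nulls.
3. We **characterize when calibration without labels is possible** for convex dominated families of alternatives that overlap the null (Theorem 4). The adversarial sequential problem is solvable whenever the i.i.d. batch problem is.

**Related work.** Xiang, Soloff and Fithian (2025) showed that an oracle frequentist lfdr is calibrated. The support line procedure (Soloff, Xiang and Fithian, 2024) and its knockoff counterpart (Soloff, 2026) control the null probability of the last rejection. Futami and Ishida (2026) obtain multicalibration, in the sense of Hébert-Johnson et al. (2018), from i.i.d. positive and unlabeled samples with a known or previously estimated class prior. Hore, Wang and Ramdas (2026) bound the log-loss regret of online monotone density estimators, which does not involve hidden labels. Unbiased estimates of hidden states are classical in sequential compound decisions (Van Ryzin, 1966), and Perchet (2011) uses calibration in finite games with partial monitoring.

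When labels are observed, adversarial calibration on many groups is well developed (Sandroni et al., 2003; Gupta et al., 2022; Noarov et al., 2023). Infinite classes are handled by reduction to online learning (Garg et al., 2024; Farina and Perdomo, 2026), which general VC classes do not admit. From this literature we borrow defensive forecasting (Vovk et al., 2005), randomization between adjacent forecasts (Foster, 1999), and the passage from multicalibration to low loss (Gopalan et al., 2022).

Our main tool is a potential built from future null draws, in the spirit of random playout (Rakhlin et al., 2012). Its closest relatives are the shattering potentials of Goel et al. (2023) and Blanchard et al. (2026). Those papers obtain VC mistake bounds under adversarial injections when labels are observed and noiseless and the learner may abstain. Our potential acts on the wealth of a family of gamblers, and needs neither labels nor abstention.

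## 2 Framework: forecasting the null hypothesis sequentially

### 2.1 Known nulls and arbitrary alternatives

Fix $m\ge2$, a measurable space $\mathcal X$, and null laws $P_1,\dots,P_m$, all known in advance. Let $(\mathcal F_t)$ be a filtration that records everything through round $t$, including the labels. We write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$, and $\mu f=\int f\,d\mu$. Round $t$ produces a hidden label $Y_t$ and an observed statistic $X_t$. With $\pi_t=\mathbb E_{t-1}Y_t$, we assume
$$
\mathbb P\{Y_t=1,\ X_t\in A\mid\mathcal F_{t-1}\}=\pi_tP_t(A)\quad\text{for all measurable }A. \tag{2}
$$
The labels and the non-null statistics may depend on the past in any way. Before round $t$, the forecaster chooses a distribution $g_t(\cdot\mid x)$ on the grid $\{0,1/m,\dots,1\}$ for each $x$. It then draws $S_t\sim g_t(\cdot\mid X_t)$ with fresh randomness.

Assumption (2) holds for a batch of hypotheses, taken in any fixed order, if the null statistics have laws $P_t$ and are independent of each other and of the non-nulls. Covariates $z_t$ known in advance are included by taking $X_t=(z_t,p_t)$. Knockoff statistics (Barber and Candès, 2015) are included by conditioning on their magnitudes, so that $P_t$ is uniform on $\pm|X_t|$.

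### 2.2 Null weights in place of labels

A non-null statistic drawn from $P_t$ cannot be told apart from a null. Two-sided calibration therefore requires some information about the null proportion. We express it through observed *null weights* $w_t$, revealed together with $X_t$, that satisfy
$$
|w_t|\le\kappa,\qquad \beta_t:=\mathbb E_{t-1}w_t-\pi_t\ge0, \tag{3}
$$
for a known $\kappa\ge1$.

The choice $w_t=1$ is always valid, so (3) places no restriction on the data. For $p$-values, the weight $w_t=2\cdot\mathbf 1\{p_t>1/2\}$ of Storey (2002) is also always valid, and $\beta_t=0$ if non-null $p$-values never exceed $1/2$. Any known set of positive null probability can be used in the same way. Negative weights are needed only in Section 4.

When $\beta_t=0$, the measure $w_tP_t$ has the same conditional mean as the hidden measure $A\mapsto Y_t\mathbf 1\{X_t\in A\}$. It serves as our pseudo-label, and it requires no ordering of $\mathcal X$.

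### 2.3 Groups and their complexity

Let $\mathcal A$ be a class of measurable regions with $\mathcal X\in\mathcal A$. For measurability, we assume that every member is the pointwise limit of a sequence from a fixed countable subclass. We measure complexity by the expected number of patterns on a purely null sample,
$$
Z_m=\mathbb E\,\big|\{(\mathbf 1_A(U_1),\dots,\mathbf 1_A(U_m)):A\in\mathcal A\}\big|,
$$
where the *ghost statistics* $U_t\sim P_t$ are independent. If $\mathcal A$ has VC dimension $d$, then $Z_m\le(m+1)^d$.

A *selection rule* $b$ is a sequence of measurable maps $b_t(x,v)\in\{0,1\}$, each known to the forecaster before round $t$. Let $\mathcal B$ be a finite family of rules. It always contains the *basic rules*, which select an interval of times and an interval of grid scores. There are at most $(m+1)^4$ of these. It may also contain rules that depend on the past, such as level sets of a repeatedly retrained model.

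A pair $(A,b)$ defines the group $G=\{t:X_t\in A,\ b_t(X_t,S_t)=1\}$, with counts $V$ and $\widehat V$ as above. A null arriving in round $t$ would join this group with probability
$$
\tau_t^b(A)=\int_A\sum_v g_t(v\mid x)\,b_t(x,v)\,P_t(dx).
$$
Note that $\tau_t^b\le P_t$ as measures. Writing $w_t^\pm$ for the positive and negative parts of $w_t$, define
$$
\Delta=\sum_t\beta_t\,\tau_t^b(A),\qquad M=\sum_tw_t^-\,\tau_t^b(A). \tag{4}
$$
Unbiased weights have $\Delta=0$, and nonnegative weights have $M=0$.

## 3 Calibration and the ghost-sample forecaster

### 3.1 Betting against the scores

For each rule $b$, define two observable measures,
$$
\widetilde N_t^b(A)=w_t^+\tau_t^b(A),\qquad \widehat N_t^b(A)=S_t\,b_t(X_t,S_t)\mathbf 1\{X_t\in A\}+w_t^-\tau_t^b(A).
$$
Their difference compares the pseudo-label with the forecast. Let $J=\lceil\log_2m\rceil$ and $\mathcal E=\{2^{-j}/(3\kappa):1\le j\le J\}$. A *bet* consists of a stake $\eta\in\mathcal E$ and a sequence of pairs of measures $(\mu_t,\nu_t)$, each of mass at most $3\kappa$. Its wealth on the region $A$ is
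$$
W_t(A)=\prod_{r\le t}\big(1+\eta\mu_r(A)-\eta\nu_r(A)\big). \tag{5}
$$
For every $b\in\mathcal B$ and $\eta\in\mathcal E$, the forecaster tracks two bets. Put $b_t^\circ(x,v)=b_t(x,v)\mathbf 1\{v<1\}$.

- The *upward* bet $(\widetilde N^{b^\circ}_t,\widehat N^{b^\circ}_t)$ gains when scores are too low.
- The *downward* bet $(\widehat N^b_t,\widetilde N^b_t)$ gains when scores are too high.

### 3.2 The ghost-sample potential

For a finite class, one would keep the total wealth over all regions from growing. Replacing an infinite class by a net under the null does not suffice, because the adversary can place its statistics where the net is inaccurate. We instead let the remaining ghosts partition $\mathcal A$, and count the richest region in each cell. For bounded $W:\mathcal A\to[0,\infty)$, define
$$
\Psi_t(W)=\mathbb E_U\sum_{\sigma\in\{0,1\}^{\{t+1,\dots,m\}}}\sup\big\{W(A):\mathbf 1_A(U_j)=\sigma_j\text{ for all }j>t\big\}, \tag{6}
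$$
with $\sup\emptyset=0$. Then $\Psi_0(1)=Z_m$ and $\Psi_m(W)=\sup_AW(A)$. The wealth of the regions containing $x$ has the upper and lower estimates
$$
u(x)=\Psi_t\big(W\mathbf 1\{x\in\cdot\}\big),\qquad \ell(x)=\Psi_t(W)-\Psi_t\big(W\mathbf 1\{x\notin\cdot\}\big).
$$

In round $t$, compute these with $W=W_{t-1}$ for each bet. Let $\ell^\uparrow_{b,\eta}$ be the lower estimate for the upward bet and $u^\downarrow_{b,\eta}$ the upper estimate for the downward bet. Set
$$
\phi_t(x,v)=\sum_{b\in\mathcal B}\sum_{\eta\in\mathcal E}\eta\Big[b_t^\circ(x,v)\,\ell^\uparrow_{b,\eta}(x)-b_t(x,v)\,u^\downarrow_{b,\eta}(x)\Big]. \tag{7}
$$

**The forecaster.** Given $x$, find the smallest grid point $v$ with $\phi_t(x,v)\le0$. One exists because $\phi_t(x,1)\le0$. If $v=0$, report $0$. Otherwise randomize between $v-1/m$ and $v$ so that $\phi_t(x,S_t)$ has mean zero.

Formula (7) resolves the ambiguity $u-\ell$ against the null hypothesis. The adversary therefore gains nothing by placing a non-null where the ambiguity is large. The cost of this choice is an integral under the null, and it is paid for by the exact identity
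$$
P_t(u-\ell)=\Psi_{t-1}(W)-\Psi_t(W).
$$
Retiring one ghost thus frees enough potential to cover one round.

### 3.3 Calibration guarantee

**Theorem 1.** *Assume (2) and (3). For $\delta\in(0,1)$, let*
$$
\rho=8\sqrt{\kappa\log\big(6J|\mathcal B|Z_m/\delta\big)}.
$$
*With probability at least $1-\delta$, simultaneously for all $A\in\mathcal A$ and $b\in\mathcal B$,*
$$
\sqrt{V+M}\le\sqrt{\widehat V+M}+\rho,\qquad \sqrt{\widehat V+M}\le\sqrt{V+\Delta+M}+\rho. \tag{8}
$$

The proof is in Appendix A.1. For a class of VC dimension $d\ge 1$ and the basic rules, $\rho^2=O(\kappa(d\log m+\log(1/\delta)))$. With nonnegative weights this gives (1). Since $\sqrt a\le\sqrt c+\rho$ implies $a-c\le2\rho\sqrt a$, we also have
$$
V-\widehat V\le2\rho\sqrt{V+M},\qquad \widehat V-V\le\Delta+2\rho\sqrt{\widehat V+M}. \tag{9}
$$

With nonnegative weights, the error scales with the number of nulls in the group rather than with $m$. An analyst may choose any of these groups after seeing the data and report that it contains at most $(\sqrt{\widehat V}+\rho)^2$ true nulls.

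The theorem also controls the usual expected calibration error. Take nonnegative weights and round the scores to the midpoints of $k$ equal bins. Summing (9) over the bins bounds the empirical calibration error by
$$
2\rho\sqrt{k/m}+\frac1{2k}+\frac1m\sum_t\beta_t.
$$
For a fixed VC class and unbiased weights, $k\asymp m^{1/3}$ gives the classical Foster–Vohra rate $m^{-1/3}$, up to logarithms.

Randomization is necessary, by an adaptation of the argument of Oakes (1985). Suppose that a deterministic map for $p$-values is chosen before each round. If it scores some $p\le1/2$ at $1/2$ or more, the adversary presents a non-null there. Otherwise it presents a null. Among $p$-values at most $1/2$, every score of at least $1/2$ then belongs to a non-null, and every smaller score to a null. In particular, refitting isotonic calibration after each round does not suffice.

### 3.4 Brier regret and decisions

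We now compare the scores with the best predictor chosen after all labels are revealed. Let $\mathcal H$ be the set of $h:\mathcal X\to[0,1]$ whose sublevel sets $\{h\le\alpha\}$ all lie in $\mathcal A$. For intervals of $p$-values, $\mathcal H$ contains every monotone calibrator. For open and closed halfspaces, it contains every monotone function of a linear statistic. Define
$$
\mathrm{Reg}=\sum_t(Y_t-S_t)^2-\inf_{h\in\mathcal H}\sum_t\big(Y_t-h(X_t)\big)^2.
$$
For decisions, charge $1-\alpha$ for each rejected null and $\alpha$ for each non-null that is not rejected. Let $\mathrm{Reg}_\alpha$ be the total charge for rejecting when $S_t\le\alpha$, minus the smallest total charge of a fixed rejection region in $\mathcal A$.

**Theorem 2.** *Assume (2) with a common null $P$, and let $\mathcal A$ be closed under complements. Take $w_t=w(X_t)$, where $0\le w\le\kappa$ and $Pw=1$. Let $s$ be the realized number of non-nulls, and let $\Gamma=\sum_{t:Y_t=0}w(X_t)\le\kappa s$. With probability at least $1-\delta$,*
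$$
\mathrm{Reg}\le C_\kappa\Big(\rho^{4/3}s^{1/3}+\rho^2\log m+\frac{\Gamma s}{m}\Big),
$$
*and, for all $\alpha\in(0,1)$,*
$$
\mathrm{Reg}_\alpha\le 4\rho\sqrt{\frac{\alpha s}{1-\alpha}}+\frac{C_\kappa}{1-\alpha}\Big(\rho^2+\frac{\Gamma s}{m}\Big).
$$
*The constant $C_\kappa$ depends only on $\kappa$.*

The proof is in Appendix A.2. The constant score $1$ has total loss $s$, so a useful regret bound must be $o(s)$. For a VC class and the basic rules, Theorem 2 achieves this whenever $d\log^2m\ll s\ll m$, with no identifiability assumption. For comparison, the out-of-sample bound of Wadekar and Soloff (2026, Theorem 4) with $\hat\pi_{\mathrm{null}}=1$ has order $\sqrt m+s$ on this scale.

The next result, proved in Appendix A.3, shows that both main terms of the Brier bound are needed, even for i.i.d. data processed in a batch.

**Theorem 3.** *Let $P$ be uniform on $[0,1]$. Let $\mathcal A$ consist of unions of at most $d$ intervals and their complements, and let $1\le d\le s\le m/4$.*

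*(a) There is an i.i.d. two-groups model with non-null probability $s/m$, and with all non-null $p$-values in $[0,1/3]$, in which all scores satisfy $\mathbb E\,\mathrm{Reg}\ge d^{2/3}s^{1/3}/50$. Here $S_t$ may use the model, all $p$-values, and every label except $Y_t$.*

*(b) For any scores computed from the $p$-values alone, some i.i.d. two-groups model with non-null probability at most $s/m$ gives $\mathbb E\,\mathrm{Reg}\ge s^2/(4m)$.*

In the model of part (a), Storey's weight has $\Gamma=0$. So when non-nulls avoid $(1/2,1]$, hidden labels, sequential decisions and adversarial alternatives together cost only logarithmic factors in worst-case regret.

## 4 When is calibration without labels possible?

Fix a null $P$, a class $\mathcal A$ as in Section 2.3, and a convex family $\mathcal Q$ of alternatives. A *two-groups model* has i.i.d. pairs $(X_t,Y_t)$, with null proportion $\pi\in[0,1]$ and alternative $Q\in\mathcal Q$. An *adversarial model* is any process satisfying (2) with $P_t=P$ in which the law of $X_t$, given $\mathcal F_{t-1}$ and $Y_t=0$, always belongs to $\mathcal Q$. Define
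$$
\mathrm{Cal}_m=\frac1m\sup_{A\in\mathcal A}\ \sup_{\text{intervals }I}\Big|\sum_t\mathbf 1\{X_t\in A,\ S_t\in I\}(Y_t-S_t)\Big|.
$$

**Theorem 4.** *Suppose that $P$ and all members of the convex family $\mathcal Q$ have densities with respect to one $\sigma$-finite measure, and that $P\ll Q_0$ for some $Q_0\in\mathcal Q$. The following are equivalent.*

*(a) Some possibly randomized scores, computed from $X_1,\dots,X_m$, satisfy $\mathbb E\,\mathrm{Cal}_m\to0$ uniformly over two-groups models.*

*(b) Some estimator based on $X_1,\dots,X_m$ satisfies $\mathbb E|\hat\pi-\pi|\to0$ uniformly over two-groups models, and $\log Z_m=o(m)$.*

*(c) Some sequential forecasters that never see a label satisfy $\mathbb E\,\mathrm{Cal}_m\to0$ uniformly over adversarial models.*

The proof is in Appendix A.4. The overlap condition $P\ll Q_0$ is used only to show that the entropy condition is necessary. The main step converts an arbitrary consistent estimator of $\pi$ into nearly unbiased null weights. It follows the duality argument for linear functionals of Donoho and Liu (1991).

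## 5 Discussion

Error probabilities for individual hypotheses are usually justified by treating the hypotheses as draws from one population. Theorem 1 gives them a finite-sample frequency interpretation without such a population. Valid nulls suffice for conservative calibration, and in sparse problems they also suffice for nearly optimal accuracy. In the setting of Theorem 4, the only further ingredient for two-sided calibration is the ability to estimate the null proportion from i.i.d. data.

**Limitations and future directions.** The null laws and the number of tests must be known in advance. Assumption (2) excludes general dependence among nulls, as well as $p$-values that are only known to be super-uniform. The scores are randomized, depend on the order of the hypotheses, and need not be monotone in the $p$-value.

We do not know how to compute (6) efficiently in general. For $p$-values, one can take $\mathcal A=\{\mathcal X\}$ and intersect the basic rules with intervals whose endpoints are multiples of $1/m$. Then $u=\ell=W$, and Theorem 1 holds for these groups with polynomially many arithmetic operations. Efficient algorithms for richer classes and the exact logarithmic factors remain open.

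## A Proofs of the main results

### A.1 Proof of Theorem 1

We run the forecaster on the countable subclass of $\mathcal A$, so that all suprema are measurable. This subclass has the same patterns on finite sets, and hence the same $Z_m$. Inequalities (8) and (11) compare finite measures, so they extend to all of $\mathcal A$ by dominated convergence.

**Lemma 5.** *Fix $1\le t\le m$ and a bounded $W\ge0$, with $u$ and $\ell$ as in Section 3.2.*

*(i) $0\le\ell\le u\le\Psi_t(W)$.*

*(ii) $P_t(u-\ell)=\Psi_{t-1}(W)-\Psi_t(W)$.*

*(iii) If $\mu,\nu$ are finite measures with $\nu(\mathcal X)\le1$, then $\Psi_t\big(W\cdot(1+\mu-\nu)\big)\le\Psi_t(W)+\mu u-\nu\ell$.*

*Proof.* The functional $\Psi_t$ is monotone, positively homogeneous and subadditive. This gives (i).

Conditioning on $U_t=x$ in the definition of $\Psi_{t-1}$ and separating $\sigma_t=1$ from $\sigma_t=0$ gives
$$
\Psi_{t-1}(W)=\int\Big[\Psi_t\big(W\mathbf 1\{x\in\cdot\}\big)+\Psi_t\big(W\mathbf 1\{x\notin\cdot\}\big)\Big]P_t(dx),
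$$
which is (ii).

For (iii), write
$$
1+\mu(A)-\nu(A)=\big(1-\nu(\mathcal X)\big)+\int\mathbf 1\{x\in A\}\,\mu(dx)+\int\mathbf 1\{x\notin A\}\,\nu(dx).
$$
All terms are nonnegative, and a supremum of integrals is at most the integral of the suprema. By Tonelli's theorem, the left side of (iii) is at most
$$
\big(1-\nu(\mathcal X)\big)\Psi_t(W)+\mu u+\int\big(\Psi_t(W)-\ell\big)\,d\nu=\Psi_t(W)+\mu u-\nu\ell. \qquad\square
$$

**Lemma 6.** *Let $L\ge1$. Suppose that the bets with measures $(\mu_t,\nu_t)$ have $W_m(A)\le e^L$ for every stake $\eta\in\mathcal E$. Then $a=\sum_t\mu_t(A)$ and $c=\sum_t\nu_t(A)$ satisfy $\sqrt a\le\sqrt c+4\sqrt{\kappa L}$.*

*Proof.* We may assume $a>c$. We have $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and $(\mu_t(A)-\nu_t(A))^2\le3\kappa(\mu_t(A)+\nu_t(A))$. Therefore
$$
\eta(a-c)-3\kappa\eta^2(a+c)\le L\qquad\text{for all }\eta\in\mathcal E.
$$
The left side is maximized at $\eta^*=(a-c)/(6\kappa(a+c))\le1/(6\kappa)=\max\mathcal E$.

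If $\eta^*\ge\min\mathcal E$, some stake lies in $[\eta^*/2,\eta^*]$ and attains at least $3/4$ of the maximum. This gives $(a-c)^2/(a+c)\le16\kappa L$. Otherwise $(a-c)/(a+c)<2/m$, and $a-c\le3\kappa m$ gives $(a-c)^2/(a+c)\le6\kappa\le16\kappa L$. In both cases the claim follows from $(\sqrt a-\sqrt c)^2\le(a-c)^2/(a+c)$. $\square$

*Proof of Theorem 1.* **Step 1: the observable bets.** Let $\Phi_t$ be the sum of $\Psi_t(W_t)$ over all upward and downward bets, so that $\Phi_0=2J|\mathcal B|Z_m$. In what follows, $u$ and $\ell$ are computed from the wealth $W_{t-1}$ of the bet in question.

Consider an upward bet and put $\tau=\tau_t^{b^\circ}$. Lemma 5(iii) and $w_t^-=w_t^+-w_t$ give
$$
\Psi_t(W_t)\le\Psi_t(W_{t-1})+\eta w_t^+\,\tau(u-\ell)+\eta\big[w_t\,\tau\ell-S_t\,b_t^\circ(X_t,S_t)\,\ell(X_t)\big].
$$
For a downward bet, with $\tau=\tau_t^b$, they give
$$
\Psi_t(W_t)\le\Psi_t(W_{t-1})+\eta w_t^+\,\tau(u-\ell)-\eta\big[w_t\,\tau u-S_t\,b_t(X_t,S_t)\,u(X_t)\big].
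$$
In both cases $\eta w_t^+\tau\le P_t$. By Lemma 5(i) and (ii), the first two terms on the right total at most $\Psi_{t-1}(W_{t-1})$. Put $\bar\phi_t(x)=\sum_vg_t(v\mid x)\phi_t(x,v)$. Summing over bets yields
$$
\Phi_t\le\Phi_{t-1}+w_t\,P_t\bar\phi_t-S_t\,\phi_t(X_t,S_t). \tag{10}
$$

By construction $\bar\phi_t\le0$ everywhere. The number $P_t\bar\phi_t$ is $\mathcal F_{t-1}$-measurable and $\mathbb E_{t-1}w_t\ge0$, so the middle term of (10) has nonpositive conditional mean.

For the last term, $\eta\le1/6$ and Lemma 5 give $|\phi_t|\le\Phi_{t-1}/6$. At a point $x$ where the forecaster reports $0$ without randomizing, the term vanishes. Where it randomizes between $v-1/m$ and $v$, we have $\bar\phi_t(x)=0$, so
$$
\sum_{v'}g_t(v'\mid x)\,v'\phi_t(x,v')=\frac1m\,g_t(v\mid x)\,\phi_t(x,v)\ge-\frac{\Phi_{t-1}}{6m}.
$$
These bounds hold for every $x$, however it was chosen. Hence $\mathbb E_{t-1}\Phi_t\le(1+\frac1{6m})\Phi_{t-1}$, and $\mathbb E\Phi_m\le4J|\mathcal B|Z_m$.

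**Step 2: the hidden bets.** For a rule $b$, define the unobserved measure
$$
N_t^b(A)=Y_t\,b_t(X_t,S_t)\mathbf 1\{X_t\in A\}+(w_t^-+\beta_t)\,\tau_t^b(A),
$$
whose mass is at most $3\kappa$. For the analysis only, introduce the bets $(N_t^{b^\circ},\widetilde N_t^{b^\circ})$ and $(\widetilde N_t^b,N_t^b)$ for all $b\in\mathcal B$ and $\eta\in\mathcal E$.

Let $f$ be a bounded function on $\mathcal X$ determined by $\mathcal F_{t-1}$. By (2) and the definition of $\beta_t$,
$$
\mathbb E_{t-1}[N_t^bf]=(\pi_t+\beta_t+\mathbb E_{t-1}w_t^-)\,\tau_t^bf=(\mathbb E_{t-1}w_t^+)\,\tau_t^bf=\mathbb E_{t-1}[\widetilde N_t^bf].
$$
The same holds for $b^\circ$. With $\tau$ the corresponding measure, Lemma 5 shows that each hidden bet satisfies
$$
\mathbb E_{t-1}\Psi_t(W_t)\le\Psi_t(W_{t-1})+\eta\,(\mathbb E_{t-1}w_t^+)\,\tau(u-\ell)\le\Psi_{t-1}(W_{t-1}).
$$
The sum of $\mathbb E\,\Psi_m(W_m)$ over hidden bets is therefore at most $2J|\mathcal B|Z_m$.

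**Step 3: from wealth to counts.** Let $L=\log(6J|\mathcal B|Z_m/\delta)$, and recall that $\Psi_m(W)=\sup_AW(A)$. By Markov's inequality, with probability at least $1-\delta$ every bet from Steps 1 and 2 has $\sup_AW_m(A)\le e^L$. Drop the subscript $t$ to denote sums over rounds. Lemma 6 gives, at every region $A$,
$$
\begin{aligned}
\sqrt{N^{b^\circ}}&\le\sqrt{\widetilde N^{b^\circ}}+\rho/2\le\sqrt{\widehat N^{b^\circ}}+\rho,\\
\sqrt{\widehat N^b}&\le\sqrt{\widetilde N^b}+\rho/2\le\sqrt{N^b}+\rho.
\end{aligned} \tag{11}
$$
Since $\widehat N^b(A)=\widehat V+M$ and $N^b(A)=V+\Delta+M$, the second line is the second inequality of (8).

Mark the counts for $(A,b^\circ)$ with a superscript $\circ$. Since $\Delta^\circ\ge0$, the first line gives $\sqrt{V^\circ+M^\circ}\le\sqrt{\widehat V^\circ+M^\circ}+\rho$. This remains true if we add $e=(\widehat V-\widehat V^\circ)+(M-M^\circ)\ge0$ under both roots. The hypotheses omitted by $b^\circ$ have $S_t=1\ge Y_t$, so $V+M\le V^\circ+M^\circ+e$. This proves the first inequality of (8). $\square$

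### A.2 Proof of Theorem 2

Enlarge $\mathcal F_{t-1}$ to include $Y_t$, and also $X_t$ when $Y_t=0$. This does not change the forecaster. Assumptions (2) and (3) now hold with $\pi_t=Y_t$ and $\beta_t=(1-Y_t)w(X_t)$. Thus every group has $M=0$ and $\Delta\le\Gamma P(A)$. We work on the event that (11) holds.

**A bound on null probabilities.** Let $V_A$ be the number of null statistics in $A$. We claim that
$$
mP(A)\le4V_A+100(\kappa s+\rho^2)\qquad\text{for all }A\in\mathcal A. \tag{12}
$$
This is trivial unless $\kappa s+\rho^2\le m/100$, so assume the latter. For the group of all hypotheses, (8) and the second line of (11) give
$$
\sqrt{m-s}\le\Big(\sum_tS_t\Big)^{1/2}+\rho\le\Big(\sum_tw_t\Big)^{1/2}+\frac{3\rho}2.
$$
Hence $\sum_tw_t\ge0.7m$. The last inequality of (11), with $b\equiv1$, gives after squaring
$$
\Big(\sum_tw_t\Big)P(A)\le2V_A+2\Gamma P(A)+\rho^2/2.
$$
Since $\sum_tw_t-2\Gamma\ge m/2$, we obtain (12).

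**Brier regret.** Fix $h\in\mathcal H$. Replace it by $\varphi\circ h$, where $\varphi$ is the isotonic least-squares fit of $(Y_t)$ on $(h(X_t))$, extended to a left-continuous nondecreasing step function. The new predictor belongs to $\mathcal H$ and has no larger loss. Isotonic regression preserves sums, so with $h_t=h(X_t)$ we may assume
$$
\sum_t(1-h_t)=s.
$$

Let $G_\alpha^+=\{t:S_t\le\alpha<h_t\}$, $G_\alpha^-=\{t:h_t\le\alpha<S_t\}$ and $n(\alpha)=|G_\alpha^+|+|G_\alpha^-|$. Both groups are covered by Theorem 1. The regret against $h$ is
$$
R(h)=2\sum_t(h_t-S_t)(Y_t-S_t)-\sum_t(h_t-S_t)^2.
$$
The first sum equals $\int_0^1\big[(V-\widehat V)(G_\alpha^+)+(\widehat V-V)(G_\alpha^-)\big]d\alpha$. By (9), and since $V$ and $\widehat V$ are at most the size of the group,
$$
R(h)\le6\rho\int_0^1\sqrt{n(\alpha)}\,d\alpha-\sum_t(h_t-S_t)^2+2\Gamma\int_0^1P\{h\le\alpha\}\,d\alpha. \tag{13}
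$$
We have $\int_0^1|\{t:h_t\le\alpha\}|\,d\alpha=s$. By (12) and $\Gamma\le\kappa m$, the last term of (13) is at most $C_\kappa(\Gamma s/m+\rho^2)$.

To bound the other two terms, we first show that few scores are far from $1$. For $r\in(0,1]$, let $n=|\{t:S_t\le1-r\}|$. Then (9) gives
$$
n-s\le(1-r)n+2\rho\sqrt n\le(1-r/2)n+2\rho^2/r,
$$
so $n\le2s/r+4\rho^2/r^2$. Also $|\{t:h_t\le1-r\}|\le s/r$.

For $j\ge0$, put $r_j=2^{-j}$ and $I_j=[1-r_j,1-r_{j+1})$. Let $\lambda_{tj}$ be the length of the part of $I_j$ lying between $S_t$ and $h_t$. Let $q_j=\sum_t\lambda_{tj}^2$, and let $n_j$ count the $t$ with $\lambda_{tj}>0$. The preceding bounds, with $r=r_{j+1}$, give
$$
r_j^2n_j\le\min\{6sr_j+16\rho^2,\ mr_j^2\}.
$$
Moreover $\sum_jq_j\le\sum_t(h_t-S_t)^2$, and two applications of Cauchy–Schwarz give
$$
\int_{I_j}\sqrt{n(\alpha)}\,d\alpha\le\Big(r_j\sum_t\lambda_{tj}\Big)^{1/2}\le(r_j^2n_jq_j)^{1/4}.
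$$
Since $aq^{1/4}-q\le a^{4/3}$ for $a,q\ge0$, the first two terms of (13) total at most
$$
(6\rho)^{4/3}\sum_{j\ge0}(r_j^2n_j)^{1/3}\le C\big(\rho^{4/3}s^{1/3}+\rho^2\log m\big).
$$
Here we used the first bound on $r_j^2n_j$ for $j<J$ and the second for $j\ge J$. This proves the Brier bound.

**Decisions.** Put $s_\alpha=\alpha s/(1-\alpha)$. The empty region is charged $\alpha s$, so it suffices to consider regions with $V_A\le s_\alpha$. Let $G^+=\{t:S_t\le\alpha,\ X_t\notin A\}$ and $G^-=\{t:S_t>\alpha,\ X_t\in A\}$. The regret against $A$ is
$$
\sum_{t\in G^+}(Y_t-\alpha)+\sum_{t\in G^-}(\alpha-Y_t)\le(V-\widehat V)(G^+)+(\widehat V-V)(G^-).
$$

On $G^+$ we have $\widehat V\le\alpha(V+s)$. Then (9) gives $V\le s_\alpha+2\rho\sqrt V/(1-\alpha)$, so $\sqrt V\le\sqrt{s_\alpha}+2\rho/(1-\alpha)$. By (9) again, the first term is at most $2\rho\sqrt{s_\alpha}+4\rho^2/(1-\alpha)$.

On $G^-$ we have $V\le s_\alpha$, and (8) gives
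$$
\widehat V-V\le\Delta+2\rho\sqrt{V+\Delta}+\rho^2\le2\rho\sqrt{s_\alpha}+2\Delta+2\rho^2.
$$
Finally, (12) gives $\Delta\le\Gamma P(A)\le C_\kappa\big(\Gamma s/((1-\alpha)m)+\rho^2\big)$. $\square$

### A.3 Proof of Theorem 3

(a) Let $k=\lceil(s/d)^{1/3}\rceil$ and $n=2s/(dk)$. Then $n\ge(s/d)^{2/3}\ge\max\{1,k^2/4\}$. For $1\le j\le k$, put
$$
\theta_j=\frac14+\frac{j-1/2}{2k}.
$$
These values average $1/2$. Starting at $0$, lay out $d$ consecutive blocks of $k$ cells, where the $j$th cell of each block has length $\theta_jn/(m-s)$. The total length is $s/(m-s)\le1/3$. Spread non-null probability $(1-\theta_j)n/m$ uniformly on each such cell. The total non-null probability is $s/m$. Each cell then has probability $n/m$ and lfdr $\theta_j$, and the lfdr is $1$ outside the cells.

Given all $p$-values and the other labels, $Y_t$ has mean $\mathrm{lfdr}(X_t)$. So no allowed scores have smaller expected loss than the lfdr, and it suffices to bound the regret of the lfdr from below.

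For a cell with value $\theta$, let $D$ be the sum of $Y_t-\theta$ over the statistics in it. Its variance is $\sigma^2=n\theta(1-\theta)\ge3n/16$, and $\mathbb ED^4\le3\sigma^4+\sigma^2\le25\sigma^4/3$. Hölder's inequality gives
$$
\mathbb E|D|\ge\frac{\sigma^3}{(\mathbb ED^4)^{1/2}}\ge\frac{3\sqrt n}{20}.
$$
Let $\zeta=1/(8\sqrt n)\le1/(4k)$. Set $h=\theta+\zeta\,\mathrm{sign}(D)$ on each cell and $h=1$ elsewhere. This function is nondecreasing on each block, with the last block extended to $1$, so $h\in\mathcal H$. In each cell, its expected improvement over the lfdr is at least
$$
2\zeta\,\mathbb E|D|-\zeta^2n\ge\frac3{80}-\frac1{64}>\frac1{50}.
$$
There are $dk\ge d^{2/3}s^{1/3}$ cells.

(b) Let the non-null $p$-values be uniform, and take $\pi\in\{1,1-s/m\}$. The scores are independent of the labels and have the same law in both models. Their expected regret against the constant $\pi$ is $\sum_t\mathbb E(S_t-\pi)^2$. Summed over the two values of $\pi$, this is at least $m\cdot\frac12(s/m)^2$. $\square$

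### A.4 Proof of Theorem 4

Every two-groups model is an adversarial model, so (c) implies (a).

**(a) implies (b).** The estimator $\hat\pi=m^{-1}\sum_tS_t$ satisfies $\mathbb E|\hat\pi-\pi|\le\mathbb E\,\mathrm{Cal}_m+m^{-1/2}$.

For the entropy condition, take $\pi=1/2$ and $Q=Q_0$. For $0<c<1/2$, let $E_c=\{x:c\le\mathrm{lfdr}(x)\le1-c\}$. Since $P\ll Q_0$, we have $P(E_c)\to1$ as $c\downarrow0$. As a function of the statistics alone, choose a largest index set $T$ whose statistics lie in $E_c$ and are shattered by $\mathcal A$.

Form $Y'$ by redrawing the labels in $T$ from their conditional law given the statistics, keeping the other labels. The scores use no labels, so $(X,S,Y')$ and $(X,S,Y)$ have the same law. The triangle inequality and shattering give
$$
2m\,\mathbb E\,\mathrm{Cal}_m\ge\mathbb E\sup_{A}\sum_{t\in T}\mathbf 1_A(X_t)(Y_t-Y_t')=\mathbb E\sum_{t\in T}(Y_t-Y_t')^+\ge c(1-c)\,\mathbb E|T|.
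$$
Thus $\mathbb E|T|=o(m)$ for each $c$.

Realize the model with $X_t=U_t$ whenever $Y_t=1$, where the $U_t$ are i.i.d. from $P$ and independent of the labels. Let $D_m$ be the size of a largest shattered subset of $U_1,\dots,U_m$. On average, half of its indices are null, so
$$
\mathbb E|T|\ge\tfrac12\mathbb ED_m-m\big(1-P(E_c)\big).
$$
Letting $m\to\infty$ and then $c\downarrow0$ shows that $\mathbb ED_m=o(m)$.

Let $\Pi_m$ be the number of patterns of $\mathcal A$ on $U_1,\dots,U_m$. Sauer's lemma gives $\log\Pi_m\le D_m\log(em/D_m)$, so $\mathbb E\log\Pi_m=o(m)$ by Jensen's inequality. Boucheron, Lugosi and Massart (2000) proved that, for independent points, $\log_2\mathbb E\,\Pi_m\le(\log_2e)\,\mathbb E\log_2\Pi_m$. Hence $\log Z_m=o(m)$.

**(b) implies (c).** Fix $\varepsilon>0$. Choose a sample size $n$ and a $[0,1]$-valued estimator with $\mathbb E|\hat\pi-\pi|\le\varepsilon$ in all two-groups models. Let $\mathcal K$ be the set of pairs $(\pi,f)$, where $f$ is the density of $\pi P+(1-\pi)Q$ for some $Q\in\mathcal Q$. This set is convex because $\mathcal Q$ is. Comparing the means of the estimator under two members of $\mathcal K$ gives
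$$
\pi-\pi'\le2\varepsilon+n\|f-f'\|_1.
$$
Equivalently,
$$
\sup_{(a,q)\in\mathcal K-\mathcal K}\ \min_{\|w\|_\infty\le n}\Big(a-\int wq\Big)\le2\varepsilon.
$$
The ball in $L^\infty$ is convex and weak-* compact. The objective is affine and continuous in each argument. By the minimax theorem of Sion (1958), the supremum and minimum can be exchanged. So there is a measurable $w_0$ with $|w_0|\le n$ such that $\int w_0f-\pi$ varies by at most $2\varepsilon$ over $\mathcal K$. Subtracting its infimum from $w_0$ gives a function $w$ with $|w|\le\kappa:=2n+1$ and
$$
0\le\int wf-\pi\le2\varepsilon\qquad\text{for all }(\pi,f)\in\mathcal K.
$$

In an adversarial model, $\pi_t$ and the conditional density of $X_t$ form a member of $\mathcal K$. The weights $w_t=w(X_t)$ therefore satisfy (3) with $\beta_t\le2\varepsilon$. Apply Theorem 1 with the basic rules and $\delta=1/m$. Since $\Delta\le2\varepsilon m$ and $M\le\kappa m$, inequality (9) gives
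$$
\mathbb E\,\mathrm{Cal}_m\le2\varepsilon+2\rho\sqrt{\frac{1+\kappa}{m}}+\frac1m
$$
in every adversarial model. For fixed $\varepsilon$, the condition $\log Z_m=o(m)$ gives $\rho^2=o(m)$. Letting $\varepsilon$ decrease to $0$ slowly enough with $m$ proves (c). $\square$
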